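\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{mtheorem}{Meta-Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbf P}
\newcommand{\Ex}{\mathbf E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cW}{\mathcal W}
\newcommand{\hk}{\widehat\kappa}

\begin{document}

\title{On the Stochastic Heavy--Ball Method with Degenerate Noise: Exact Escape Rates and a Necessary and Sufficient Condition for Fast Global Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyze the stochastic heavy--ball method with stepsize $\eps\to0$, driven by the sampling noise of a finite sum. This noise may be arbitrarily degenerate. At every critical point, the number of iterations needed to escape, divided by $\eps^{-1}\ln\eps^{-1}$, has a deterministic limit. For the approximating diffusion the limit is given by a Lie bracket formula, which extends Kifer's law without ellipticity, hyperbolicity or linearization. For analytic Morse objectives we obtain a dichotomy: either the algorithm reaches a local minimum from every initial state in $O(\eps^{-1}\ln\eps^{-1})$ iterations, or some saddle holds it for exponentially many. If the momentum is multiplied by a random scalar close to one, the second case occurs exactly when a saddle is a local minimizer on an affine subspace preserved by all sample gradients. That obstruction affects every method which moves along linear combinations of sample gradients. In contrast, SGD can be trapped forever, at all stepsizes, on a curved surface which the classical heavy ball leaves in logarithmic time.
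\end{abstract}

\begin{IEEEkeywords}
heavy--ball method, saddle point, degenerate noise, exit problem, Lie brackets, non--convex optimization.
\end{IEEEkeywords}

\section{Introduction}

This paper is about the non--convex finite--sum problem
\[
\min_{x\in\R^d} f(x),\qquad f=\frac1n\sum_{i=1}^n f_i,\qquad f_i\in C^\infty(\R^d),
\]
in which an index $i$ stands for a data point or for a mini--batch. We consider the stochastic heavy--ball iteration
\begin{equation}\label{alg}
\begin{cases}
x_{k+1}=x_k+\eps v_k,\\
v_{k+1}=e^{\eps\sigma\zeta_{k+1}}\big[(1-\alpha\eps)v_k-\eps\nabla f_{i_{k+1}}(x_{k+1})\big].
\end{cases}
\end{equation}
The friction $\alpha>0$ and the number $\sigma\ge0$ are fixed. The indices $i_k$ and the signs $\zeta_k=\pm1$ are uniform and independent. For $\sigma=0$ this is Polyak's method \cite{Polyak} with sampled gradients. For $\sigma>0$ the momentum is also multiplied by a random scalar close to one. No random vector is injected in either case.

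Hu, Li and Zhou \cite{HLZ} studied a diffusion model of the heavy ball in this scaling. They bounded the cost of each saddle by $(2\mu_0)^{-1}\eps^{-1}\ln\eps^{-1}$ to leading order, where $\mu_0$ is the largest eigenvalue of the linearized oscillator. They assumed non--degenerate saddles, a $C^2$ linearization, and uniformly elliptic noise in both position and velocity. The noise of \eqref{alg} is not of this kind. It acts on the velocity alone, and at a saddle it lies in the span of the sample gradients. This span may be orthogonal to every direction of negative curvature. We determine exactly when their conclusion holds for the algorithm, and what replaces $\mu_0$.

\begin{mtheorem}
Let $\eps\to0$.
\begin{enumerate}
\item[(i)] Started at rest at any critical point, the algorithm leaves a small neighborhood of it after $(\frac1{2\hk}+o(1))\,\eps^{-1}\ln\eps^{-1}$ iterations. The rate $\hk\in[0,\mu_0]$ is determined by the Taylor series of the $f_i$. For the approximating diffusion the rate is the largest ratio $\mu/m$ such that an eigenvector with eigenvalue $\mu>0$ is reached by Lie brackets containing at most $m$ noise fields.
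\item[(ii)] Let the $f_i$ be analytic and let $f$ be a coercive Morse function. Then either a local minimum is reached from every initial state in $O(\eps^{-1}\ln\eps^{-1})$ iterations, or a saddle with $\hk=0$ holds the algorithm for $e^{c/\eps}$ iterations.
\item[(iii)] If moreover $\sigma>0$, a saddle has $\hk=0$ if and only if it is a local minimizer of $f$ on an affine subspace to which all sample gradients are tangent.
\end{enumerate}
\end{mtheorem}

A method whose steps are linear combinations of previously computed sample gradients can never leave a subspace as in (iii). In this sense \eqref{alg} with $\sigma>0$ escapes, in logarithmic time, every saddle near which such a method can find descent. We prove the same for $\sigma=0$ when the sample gradients span the directions of positive curvature. It is false for SGD, even under that assumption.

The closest earlier work is Kifer's theorem \cite{Kifer} on exit from a hyperbolic point, its refinements \cite{Bakhtin,AB}, and its use in optimization \cite{YHL,HLZ}. All of these assume elliptic noise. The theorems on avoidance of traps in stochastic approximation \cite{Pemantle,BD}, and their versions with momentum \cite{GPS,BBHS}, require noise that excites an unstable direction directly. So does the correlated negative curvature condition of \cite{DKLH,WLA}. Each of these hypotheses falls under the case $m=1$ of (i). Other results rely on injected perturbations \cite{JNJ} or on a random initial point \cite{OW}, and do not concern escape by the sampling noise. Invariant affine subspaces produced by symmetries are known to confine SGD \cite{CKYG}; statement (iii) is a converse for the heavy ball. Momentum is also known to destroy conservation laws of gradient flow \cite{MGP}. Random momentum coefficients have been used for a different purpose in \cite{Hermant}.

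Several of our tools are classical. Counting noise fields in H\"ormander's brackets \cite{Hormander}, with the drift free of charge, comes from local controllability \cite{Sussmann}. So does the splitting of brackets of a mechanical system by their degree in the velocity \cite{LM}. We use Carleman's bilinear approximation \cite{Krener}, and one step is a qualitative form of Norris' lemma \cite{Norris}. The difficulty is that the bilinear approximation is not accurate up to the exit time. We handle it as a two--point boundary value problem, in a norm built from the noise, and this yields matching bounds for the algorithm and the diffusion together.

Section \ref{sec:osc} writes \eqref{alg} as a perturbed oscillator, and Section \ref{sec:heur} explains the mechanism on a simple objective. Section \ref{sec:rates} defines the escape rates. Section \ref{sec:main} contains the theorems, first for one critical point and then for a chain of saddles. Section \ref{sec:ex} compares the heavy ball with SGD, and Section \ref{sec:concl} concludes. The proofs are in the appendices.

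\section{Dissipative oscillators with degenerate perturbations}\label{sec:osc}

Write $y=(x,v)$, $\delta=\sqrt\eps$ and $L=\ln\delta^{-1}=\frac12\ln\eps^{-1}$. Introduce the vector fields
\[
b=(v,\,-\alpha v-\nabla f(x)),\qquad G_0=(0,\,\sigma v),\qquad G_i=(0,\,\nabla f(x)-\nabla f_i(x)),\quad 1\le i\le n .
\]
We also regard them as first order differential operators. Note that $G_1+\dots+G_n=0$. One step of \eqref{alg} consists of the noiseless step
\[
\Phi(x,v)=\big(x+\eps v,\ (1-\alpha\eps)v-\eps\nabla f(x+\eps v)\big),
\]
followed by the exact flow of $G_{i_{k+1}}$ for time $\eps$ and that of $G_0$ for time $\eps\zeta_{k+1}$.

The letter $Y$ denotes either of two processes. The \emph{algorithm} is $Y(t)=(x_{\lfloor t/\eps\rfloor},v_{\lfloor t/\eps\rfloor})$. The \emph{diffusion} solves the Stratonovich equation
\begin{equation}\label{sde}
dY=b(Y)\,dt+\delta\,G_0(Y)\circ dW^0+\delta\, n^{-1/2}\sum_{i=1}^nG_i(Y)\circ dW^i .
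\end{equation}
For $\sigma=0$ its It\^o form has the same coefficients. For the algorithm, times are rounded to multiples of $\eps$ without further mention. The abbreviation w.h.p.\ means ``with probability tending to one as $\eps\to0$, uniformly in the initial states considered''. Constants $c,C$ do not depend on $\eps$.

Let $S^t$ be the flow of $b$. Along it the Hamiltonian $H=\frac12|v|^2+f(x)$ has derivative $-\alpha|v|^2$. Let $\mathcal K$ be a compact set on which $S^t$ is defined for $0\le t\le2$. Apply the inequalities of Doob and Gronwall to $Y$, stopped at distance $1$ from the orbit. This gives
\begin{equation}\label{doob}
\Prob_y\Big(\sup_{t\le2}|Y(t)-S^ty|>a\Big)\le C\eps/a^2,\qquad y\in\mathcal K,\ 0<a<1 .
\end{equation}
By the Markov property, on any time interval of length $O(L)$ we therefore have w.h.p.
\begin{equation}\label{track}
\sup_{s\le1}|Y(t+s)-S^sY(t)|\le C\delta^{3/4}
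\end{equation}
for all $t$ up to the exit from $\mathcal K$.

\section{Heuristic derivation for a two--dimensional objective}\label{sec:heur}

This section is not used in the proofs. Take $\sigma=0$, an integer $m\ge2$, and the two samples
\[
f_\pm(\xi,z)=\tfrac12\xi^2\pm\xi-\tfrac12z^2-z\xi^m .
\]
The noise is everywhere orthogonal to the unstable coordinate $z$. Equation \eqref{sde} reads
\[
\ddot\xi+\alpha\dot\xi+\xi=mz\xi^{m-1}+\delta\dot W,\qquad \ddot z+\alpha\dot z-z=\xi^m .
\]
The stable coordinate fluctuates at size $\delta$ and exerts a force of size $\delta^m$ on $z$. Hence $z$ should grow like $\delta^me^{\mu_0t}$ and reach size one at time $mL/\mu_0$. With several unstable modes, the one with the best ratio of growth rate to order of excitation should win.

Counting powers in this way can give a wrong answer. The force may merely bend an invariant surface, from $z=0$ to $z=\phi(\xi)$, without causing any escape. Lie brackets detect such cancellations. Inertia works against them: to stay on a curved surface the ball needs the acceleration $D^2\phi[\dot\xi,\dot\xi]$, which is quadratic in the velocity, whereas the gradients depend on the position only.

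\section{Formulation of the escape rates}\label{sec:rates}

Fix a critical point $x^O$ of $f$, possibly degenerate. Translate coordinates so that $O=(x^O,0)=0$, and put $\Lambda=\nabla^2f(x^O)$ and $A=Db(O)$. As in \cite{HLZ}, each eigenvalue $\lambda$ of $\Lambda$ gives $A$ the eigenvalues
\[
\mu^\pm(\lambda)=\tfrac12\big(-\alpha\pm\sqrt{\alpha^2-4\lambda}\big).
\]
Those with positive real part are the real numbers $\mu^+(\lambda)$, $\lambda<0$. The only possible eigenvalue on the imaginary axis is a semisimple zero. Let $\mu_0$ be the largest positive eigenvalue of $A$, or $0$ if there is none.

\begin{definition}[bracket rate]
Let $\mathfrak g_m$ be the linear span of the iterated Lie brackets of $b,G_0,\dots,G_n$ that contain at least one and at most $m$ of the fields $G_i$, and any number of copies of $b$. The $G_i$ themselves are included. Put $\cL_m=\{X(O):X\in\mathfrak g_m\}$. This space is $A$--invariant, because $[X,b](O)=AX(O)$. Let $\chi_m$ be the largest positive eigenvalue of $A$ on $\cL_m$, or $0$ if there is none. The bracket rate of $O$ is
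\[
\kappa=\max_{m\ge1}\ \chi_m/m .
\]
\end{definition}

For example, if some $\nabla f_i(x^O)$ has a nonzero component in the eigenspace of $\lambda<0$, then $\kappa\ge\chi_1\ge\mu^+(\lambda)$.

The algorithm can in principle also be excited by its discretization error, and we need a rate that accounts for this. Let $\cJ_N$ be the algebra of $N$--jets of functions at $O$, identified with the polynomials of degree at most $N$. Its dual $\cE_N$ consists of the linear combinations of derivatives of order at most $N$ at $O$. Thus $\cE_0\subset\cE_1\subset\cdots$. Let $p_*\in\cE_0$ be evaluation at $O$. Define operators on $\bigcup_N\cE_N$ by
\[
\langle C_ip,\phi\rangle=\langle p,G_i\phi\rangle,\qquad
\langle Bp,\phi\rangle=\begin{cases}\langle p,\eps^{-1}(\phi\circ\Phi-\phi)\rangle&\text{for the algorithm},\\ \langle p,b\phi\rangle&\text{for the diffusion}.\end{cases}
\]
Then $C_i\cE_N\subset\cE_{N+1}$, $B\cE_N\subset\cE_N$ and $Bp_*=0$.

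On $\cE_N$ the operator $B$ is a polynomial in $\eps$. Its value $B_0$ at $\eps=0$ is the operator of the diffusion. The eigenvalues of $B_0$ on $\cE_j/\cE_{j-1}$ are the sums of $j$ eigenvalues of $A$. For real $\nu$, let $\Pi_\nu$ be the spectral projection of $B$ for the eigenvalues whose limits as $\eps\to0$ have real part at least $\nu$. On each $\cE_N$ it is analytic in $\eps$ near $0$.

\begin{definition}[escape rate]
A \emph{word} $w$ is a finite, possibly empty, product of the letters $B,\delta C_0,\dots,\delta C_n$. We call the $\delta C_i$ noise letters. For $\nu>0$, let $m_\nu\in\{1,2,\dots,\infty\}$ be the least order of vanishing at $\delta=0$ of the vectors $\Pi_\nu wp_*$, over all words $w$. The escape rate of $O$, for the process considered, is
\[
\hk=\sup_{\nu>0}\ \nu/m_\nu .
\]
\end{definition}

\begin{lemma}\label{lem:rates}
For the diffusion, $\hk=\kappa$. For the algorithm, $\kappa\le\hk\le\mu_0$.
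\end{lemma}

The proof is in Appendix \ref{app:jets}.

\section{Escape and global convergence in the general case}\label{sec:main}

\subsection{Flat traps}

By a \emph{saddle} we mean a critical point whose Hessian is invertible and has a negative eigenvalue. Local maxima are included. Let $E_+$ and $E_-$ be the sums of the eigenspaces of $\Lambda$ with positive and with negative eigenvalues.

\begin{definition}[flat trap]
A flat trap at a saddle $x^O$ is an affine subspace $x^O+V$, possibly a point, such that $\Lambda$ is positive definite on $V$ and $\nabla f_i(x)\in V$ for all $i$ and all $x\in x^O+V$.
\end{definition}

\begin{theorem}\label{thm:flat}
Let $x^O$ be a saddle. The following holds for both processes.

(a) If $x^O$ has a flat trap, then $\hk=\kappa=0$.

(b) If the $f_i$ are real analytic, $\sigma>0$, and $x^O$ has no flat trap, then $\kappa>0$.

(c) Let $\sigma\ge0$, and suppose that the vectors $\nabla f_i(x^O)$ span exactly $E_+$. Let $\pi$ be the orthogonal projection onto $E_-$, and put
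\[
m=\min\Big\{\operatorname{ord}\pi\nabla f,\ \ 1+\min_i\operatorname{ord}\pi\nabla(f_i-f)\Big\}\in\{2,3,\dots,\infty\},
\]
where $\operatorname{ord}$ is the order of vanishing at $x^O$ of the restriction to $x^O+E_+$. If $\mu_{\min}$ is the smallest positive eigenvalue of $A$, then
\[
\mu_{\min}/m\le\kappa\le\hk\le\mu_0/m .
\]
In particular $\kappa=\hk=\mu_0/m$ when the saddle has index one.
\end{theorem}

The proof is in Appendix \ref{app:flat}. Part (c) confirms the rate guessed in Section \ref{sec:heur}, so every order $m$ occurs.

\subsection{Exit from one critical point}

Let $\tau_r=\inf\{t:|Y(t)-O|\ge r\}$. The next two theorems hold for both processes and for every sufficiently small $r>0$.

\begin{theorem}\label{thm:exit}
Let $x^O$ be any critical point, and let $Y(0)=O$. Then, with $1/0=\infty$,
\[
\frac{\tau_r}{\ln\eps^{-1}}\longrightarrow\frac1{2\hk}\qquad\text{in probability as }\eps\to0 .
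\]
\end{theorem}

To follow a chain of saddles we need a bound that is uniform in the entrance point. We also want to know what happens when the rate vanishes.

\begin{theorem}\label{thm:unif}
Let $x^O$ be a saddle.

(a) If $\kappa>0$, then for every $\Theta>1/(2\kappa)$,
\begin{equation}\label{unif}
\sup_{|y-O|<r}\Prob_y\big(\tau_r>\Theta\ln\eps^{-1}\big)\longrightarrow0 .
\end{equation}

(b) If $\hk>0$, then \eqref{unif} holds for some finite $\Theta$.

(c) If $\hk=0$ and the $f_i$ are real analytic, then $\Prob_O(\tau_r\le e^{c/\eps})\to0$ for some $c>0$.
\end{theorem}

By the Markov property, \eqref{unif} also gives $\sup_y\Ex_y\tau_r\le(\Theta+o(1))\ln\eps^{-1}$. Appendix \ref{app:exit} proves Theorem \ref{thm:exit} and parts (a) and (b), using the estimates of Appendix \ref{app:linear}. Part (c) is proved in Appendix \ref{app:trap}.

\subsection{Chains of saddle points}

Now let $f$ be a Morse function with compact sublevel sets. For $h\in\R$, let $\mathcal S_h$ be the finite set of saddles with $f\le h$. For $r>0$, let $\mathcal T_r$ be the first time at which $Y$ is within distance $r$ of a point $(x^*,0)$, with $x^*$ a local minimizer.

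\begin{theorem}\label{thm:chain}
Consider either process, and suppose that $\hk(O)>0$ for all $O\in\mathcal S_h$. Then there is $\Theta<\infty$ such that, for every $r>0$,
\[
\sup_{H(y)\le h}\Prob_y\big(\mathcal T_r>\Theta\ln\eps^{-1}\big)\longrightarrow0 .
\]
If all the $\kappa(O)$ are positive, any $\Theta>\sum_{O\in\mathcal S_h}1/(2\kappa(O))$ will do.
\end{theorem}

The proof is in Appendix \ref{app:chain}.

\subsection{Main Theorem}

We now count iterations of \eqref{alg}.

\begin{theorem}\label{thm:main}
Let the $f_i$ be real analytic, and let $f$ be a Morse function with compact sublevel sets. Fix $\alpha>0$, $\sigma\ge0$ and $h\in\R$. Exactly one of the following holds.
\begin{enumerate}
\item[(i)] There is $\Theta$ such that, for every $r>0$ and from every initial state with $H\le h$, the algorithm w.h.p.\ comes within distance $r$ of some $(x^*,0)$, with $x^*$ a local minimizer, in at most $\Theta\,\eps^{-1}\ln\eps^{-1}$ iterations.
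\item[(ii)] There is $O\in\mathcal S_h$ such that, for every small $r>0$, the algorithm started at $O$ w.h.p.\ stays within distance $r$ of $O$ for $e^{c(r)/\eps}$ iterations, where $c(r)>0$.
\end{enumerate}
Case (ii) occurs if and only if $\hk(O)=0$ for some $O\in\mathcal S_h$.

Suppose in addition that $\sigma>0$, or that at each saddle in $\mathcal S_h$ the span of the sample gradients contains $E_+$. Then (ii) occurs if and only if some saddle in $\mathcal S_h$ has a flat trap. If none has one, (i) holds with any $\Theta>\sum_{O\in\mathcal S_h}1/(2\kappa(O))$.
\end{theorem}

\begin{IEEEproof}
The two cases exclude each other, so the first part follows from Theorems \ref{thm:unif}(c) and \ref{thm:chain}. By Theorem \ref{thm:flat}(a), it remains to show that a saddle without a flat trap has $\kappa>0$. For $\sigma>0$ this is Theorem \ref{thm:flat}(b). If the span of the sample gradients strictly contains $E_+$, then $\chi_1>0$. If it equals $E_+$, apply Theorem \ref{thm:flat}(c). Here $m<\infty$, since otherwise $x^O+E_+$ would be a flat trap by analyticity.
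\end{IEEEproof}

\section{An example separating the heavy ball from SGD}\label{sec:ex}

On $\R^3$ put
\[
\psi=x_3-x_1x_2,\qquad t_1=\frac{x_1+x_2x_3}{\sqrt{1+x_2^2}},\qquad t_2=\frac{x_2+x_1x_3}{\sqrt{1+x_1^2}} .
\]
Take the four analytic samples $f_{j,\pm}=(t_j\pm1)^2+\frac14(\psi^2-1)^2$, $j=1,2$. Their mean is
\[
f=1+\tfrac12(t_1^2+t_2^2)+\tfrac14(\psi^2-1)^2 .
\]
The origin is a saddle with Hessian $\operatorname{diag}(1,1,-1)$ and value $5/4$, while $\min f=f(0,0,1)=1$.

We have $\partial_2t_1=\psi\,(1+x_2^2)^{-3/2}$. Hence on the surface $\{\psi=0\}$ the gradient $\nabla f_{1,\pm}$ is parallel to $(1,0,x_2)$. Likewise $\nabla f_{2,\pm}$ is parallel to $(0,1,x_1)$. These are the directions of the two straight lines through $x$ that lie in the surface. Therefore SGD with one sample per step, started at the origin, stays on the surface forever. For every choice of stepsizes and samples, all its iterates satisfy $f\ge5/4$.

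The sample gradients at the origin are $(\pm2,0,0)$ and $(0,\pm2,0)$, which span $E_+$. Moreover $\partial_3(f_{1,+}-f_{1,-})=4x_2(1+x_2^2)^{-1/2}$ vanishes to order one. So $m=2$ in Theorem \ref{thm:flat}(c). For every $\alpha>0$, the classical heavy ball ($\sigma=0$) started at rest at the origin therefore leaves after
\[
(1+o(1))\,\frac{\sqrt{\alpha^2+4}+\alpha}{2}\ \eps^{-1}\ln\eps^{-1}
\]
iterations.

\section{Conclusion and further discussion}\label{sec:concl}

The logarithmic escape law does not require the noise to act on an unstable direction. Noise which reaches such a direction at order $m$ divides the corresponding rate by $m$. For analytic Morse objectives, the only alternative to logarithmic escape is an invariant set inside a stable manifold. With a random momentum factor, such a set exists only if there is a flat trap.

As in \cite{HLZ}, these results are asymptotic for a fixed objective, and we give no bound on how small $\eps$ must be. The global theorems keep the Morse assumption, although Theorem \ref{thm:exit} does not need it. For $\sigma=0$, without the spanning hypothesis, the criterion $\hk>0$ is still exact. In that case we do not know whether $\hk=0$ forces a flat trap.

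\begin{thebibliography}{99}
\bibitem{AB} S. A. Almada Monter and Y. Bakhtin, Normal forms approach to diffusion near hyperbolic equilibria, \emph{Nonlinearity} 24 (2011).
\bibitem{Bakhtin} Y. Bakhtin, Noisy heteroclinic networks, \emph{Probab. Theory Related Fields} 150 (2011).
\bibitem{BBHS} A. Barakat, P. Bianchi, W. Hachem and S. Schechtman, Stochastic optimization with momentum: convergence, fluctuations, and traps avoidance, \emph{Electron. J. Stat.} 15 (2021).
\bibitem{BD} O. Brandi\`ere and M. Duflo, Les algorithmes stochastiques contournent-ils les pi\`eges?, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 32 (1996).
\bibitem{CKYG} F. Chen, D. Kunin, A. Yamamura and S. Ganguli, Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks, \emph{NeurIPS}, 2023.
\bibitem{DKLH} H. Daneshmand, J. Kohler, A. Lucchi and T. Hofmann, Escaping saddles with stochastic gradients, \emph{ICML}, 2018.
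\bibitem{EK} S. N. Ethier and T. G. Kurtz, \emph{Markov Processes: Characterization and Convergence}, Wiley, 1986.
\bibitem{GPS} S. Gadat, F. Panloup and S. Saadane, Stochastic heavy ball, \emph{Electron. J. Stat.} 12 (2018).
\bibitem{Hermant} J. Hermant, J.-F. Aujol, C. Dossal, L. Huang, A. Rondepierre and I. Waldspurger, Continuized Nesterov momentum achieves the $O(\eps^{-7/4})$ complexity in smooth nonconvex optimization, arXiv:2602.05504.
\bibitem{Hormander} L. H\"ormander, Hypoelliptic second order differential equations, \emph{Acta Math.} 119 (1967).
\bibitem{HLZ} W. Hu, C. J. Li and X. Zhou, On the global convergence of continuous-time stochastic heavy-ball method for nonconvex optimization, arXiv:1712.05733.
\bibitem{JNJ} C. Jin, P. Netrapalli and M. I. Jordan, Accelerated gradient descent escapes saddle points faster than gradient descent, \emph{COLT}, 2018.
\bibitem{Kifer} Y. Kifer, The exit problem for small random perturbations of dynamical systems with a hyperbolic fixed point, \emph{Israel J. Math.} 40 (1981).
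\bibitem{Krener} A. J. Krener, Bilinear and nonlinear realizations of input-output maps, \emph{SIAM J. Control} 13 (1975).
\bibitem{LM} A. D. Lewis and R. M. Murray, Configuration controllability of simple mechanical control systems, \emph{SIAM J. Control Optim.} 35 (1997).
\bibitem{MGP} S. Marcotte, R. Gribonval and G. Peyr\'e, Keep the momentum: conservation laws beyond Euclidean gradient flows, \emph{ICML}, 2024.
\bibitem{Nagano} T. Nagano, Linear differential systems with singularities and an application to transitive Lie algebras, \emph{J. Math. Soc. Japan} 18 (1966).
\bibitem{Norris} J. Norris, Simplified Malliavin calculus, \emph{S\'eminaire de Probabilit\'es XX}, Springer, 1986.
\bibitem{OW} M. O'Neill and S. J. Wright, Behavior of accelerated gradient methods near critical points of nonconvex functions, arXiv:1706.07993.
\bibitem{Pemantle} R. Pemantle, Nonconvergence to unstable points in urn models and stochastic approximations, \emph{Ann. Probab.} 18 (1990).
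\bibitem{Polyak} B. T. Polyak, Some methods of speeding up the convergence of iteration methods, \emph{USSR Comput. Math. Math. Phys.} 4 (1964).
\bibitem{SV} D. W. Stroock and S. R. S. Varadhan, On the support of diffusion processes with applications to the strong maximum principle, \emph{Proc. Sixth Berkeley Symposium}, vol.~3, 1972.
\bibitem{Sussmann} H. J. Sussmann, Lie brackets and local controllability: a sufficient condition for scalar-input systems, \emph{SIAM J. Control Optim.} 21 (1983).
\bibitem{WLA} J.-K. Wang, C.-H. Lin and J. Abernethy, Escaping saddle points faster with stochastic momentum, \emph{ICLR}, 2020; arXiv:2106.02985.
\bibitem{YHL} J. Yang, W. Hu and C. J. Li, On the fast convergence of random perturbations of the gradient flow, arXiv:1706.00837.
\end{thebibliography}

\appendices

\section{The structure of the jets at a critical point}\label{app:jets}

\begin{IEEEproof}[Proof of Lemma \ref{lem:rates}]
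Let $\cD_m$ be the span of the functionals
\[
\phi\mapsto(X_1\cdots X_k\phi)(O),\qquad k\ge0,\quad X_j\in\mathfrak g_{m_j},\quad m_1+\dots+m_k\le m .
\]
This is also the span of the vectors obtained from $p_*$ by applying $B_0$ any number of times and the $C_i$ at most $m$ times. One inclusion follows by expanding the brackets. For the other, commute each factor $b$ to the left, where it vanishes at $O$.

Filter $\cD_m$ by the length $k$. Modulo shorter products the factors commute. So a product vanishes modulo shorter ones as soon as some $X_j(O)=0$, since that factor can be moved to the left. The $k$th graded piece is therefore a quotient of $\bigoplus\cL_{m_1}\otimes\dots\otimes\cL_{m_k}$. The identity
\[
(X_1\cdots X_k\,b\,\phi)(O)=\sum_j(X_1\cdots[X_j,b]\cdots X_k\phi)(O)
\]
shows that $B_0$ acts on this piece as the sum of the actions of $A$ on the factors. As $\chi_{m_j}\le m_j\kappa$, we conclude that
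\begin{equation}\label{spec}
\text{every eigenvalue of $B_0$ on $\cD_m$ has real part at most $m\kappa$.}
\end{equation}
For the diffusion, $m_\nu$ is the least $m$ with $\Pi_\nu\cD_m\neq0$. Hence $\hk\le\kappa$ for the diffusion.

Next suppose that $\kappa=\chi_m/m>0$. Then $\cD_m$ contains the derivative at $O$ along an eigenvector of $A$ for $\chi_m$. This functional is an eigenvector of $B_0$ with the same eigenvalue. So, for both processes, some word $w$ with $j\le m$ noise letters satisfies
\begin{equation}\label{word}
\lim_{\eps\to0}\delta^{-j}\,\Pi_{\chi_m}wp_*\neq0 .
\end{equation}
Thus $\hk\ge\kappa$. Finally, if $w$ has $j$ noise letters, then $wp_*$ vanishes to order at least $j$ and lies in $\cE_j$. The eigenvalues of $B_0$ there have real part at most $j\mu_0$. Thus $\hk\le\mu_0$.
\end{IEEEproof}

We shall also use \emph{graded coordinates} at a saddle. Fix $N$ and let $\eps$ be small. Split $\cJ_N=\bigoplus_\nu\cJ^\nu$ into spectral subspaces of the transpose of $B$, according to the limit $\nu$ of the real part of the eigenvalue. Composition with $\Phi$ is an automorphism of $\cJ_N$, and $b$ is a derivation. Hence $\cJ^\nu\cJ^{\nu'}\subset\cJ^{\nu+\nu'}$ for both processes.

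Choose linear coordinates adapted to the real parts $\nu_1,\dots,\nu_{2d}$ of the eigenvalues of $A$, none of which is zero. Let $\psi_j$ be the projection of the $j$th coordinate onto $\cJ^{\nu_j}$. The $\psi_j$ vanish at $O$ and converge, as $\eps\to0$, to a coordinate system. So their monomials of degree at most $N$ form a basis of $\cJ_N$, uniformly in $\eps$, and each monomial lies in a single $\cJ^\nu$.

\section{Estimates for the linear model}\label{app:linear}

Fix $N\ge2$ and $\eta\in(0,\frac14]$, and put $\rho=\delta^\eta$. In this appendix and the next we truncate $C_i$ to an operator on $\cE_N$, by testing only against polynomials of degree at most $N$. This does not change $wp_*$ if $w$ has at most $N$ noise letters, and all other words vanish to order at least $N+1$. So all the vectors $\Pi_\nu wp_*$ now vanish to order at least
\[
\widetilde m_\nu=\min(m_\nu,N+1),
\]
and this order is attained if $m_\nu\le N$.

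Let $|\cdot|$ be a fixed Euclidean norm on $\cE_N$. Let $P(y)\in\cE_N$ be evaluation of polynomials at $y$. Then
\[
P(O)=p_*,\qquad |y|\le C|P(y)-p_*|,\qquad P(y)\in\cE_1+O(|y|^2).
\]

Define a matrix process $M(t)$, with $M(0)=I$, driven by the same noise as $Y$. For the algorithm, step $k$ multiplies it on the left by
\begin{equation}\label{step}
e^{\eps\zeta_kC_0}\,e^{\eps C_{i_k}}\,(I+\eps B).
\end{equation}
For the diffusion, it is the fundamental matrix of \eqref{sde} with $b,G_i$ replaced by the linear fields $B,C_i$. Let $M_t$ be the corresponding matrix for the interval $[t,t+1]$.

\begin{lemma}\label{lem:approx}
(a) Uniformly in $|y|\le\rho$ and $s\le2$, with $\Prob_y$--probability $1-O(\rho^2)$,
\[
\sup_{t\le2}|Y(t)|\le C\rho\qquad\text{and}\qquad|P(Y(s))-M(s)P(y)|\le\rho^{N-1}.
\]
(b) Let a subspace invariant under $B$ and the $C_i$ carry a Euclidean norm, which may depend on $\eps$. Suppose that $\|B\|\le C$ and $\|\delta C_i\|\le Ca$, where $\delta\le a\le1$. Then $\Ex\|M_t-e^B\|^2\le C'a^2$.
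\end{lemma}

\begin{IEEEproof}
The first bound in (a) follows from \eqref{doob}. Stop $Y$ on leaving the ball of radius $C\rho$. For the algorithm, Taylor's formula shows that $P(Y)$ obeys the recursion \eqref{step} with an error $O(\eps\rho^{N+1})$ per step. For the diffusion, It\^o's formula shows that it obeys the linear equation with errors $O(\rho^N)$ in the coefficients. Since $C_1+\dots+C_n=0$, the matrix \eqref{step} has mean $I+O(\eps)$ and variance $O(\eps^2)$. In both cases Gronwall's inequality bounds the mean square of the stopped difference by $C\rho^{2N}$. Chebyshev's inequality gives (a).

In the norm of (b), the matrix \eqref{step} has mean $I+\eps B+O(\eps a^2)$ and variance $O(\eps a^2)$. The diffusion has It\^o drift $B+O(a^2)$ and noise coefficients $O(a)$. Gronwall's inequality in $L^2$ gives (b).
\end{IEEEproof}

Call $\nu$ a \emph{gap} if no eigenvalue of $B_0$ on $\cE_N$ has real part $\nu$.

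\begin{lemma}\label{lem:bvp}
Consider a $B$--invariant subspace with a Euclidean norm in which $\|B\|\le C$. For small $\eps$, all the projections $\Pi_\nu$ are uniformly bounded on it. For each gap $\nu$ there are $c_0,C'>0$ with the following property. If $\|M_t-e^B\|\le c_0$ and $p_{t+1}=M_tp_t+r_t$ for $0\le t<T$, then
\begin{equation}\label{bvp}
\max_{t\le T}e^{-\nu t}\|p_t\|\le C'\Big(\|(I-\Pi_\nu)p_0\|+e^{-\nu T}\|\Pi_\nu p_T\|+\max_{t<T}e^{-\nu t}\|r_t\|\Big).
\end{equation}
In particular, the recursion has exactly one solution with given $(I-\Pi_\nu)p_0$ and $\Pi_\nu p_T$.
\end{lemma}

\begin{IEEEproof}
By Cramer's rule in an orthonormal basis, the resolvent of $B$ is uniformly bounded on fixed contours that avoid the spectrum of $B_0$. Contour integration bounds the projections. It also shows that $\|e^{t(B-\nu)}(I-\Pi_\nu)\|$ and $\|e^{-t(B-\nu)}\Pi_\nu\|$ are at most $Ce^{-ct}$ for $t\ge0$.

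Treat $(M_t-e^B)p_t+r_t$ as a forcing term. Sum the component $(I-\Pi_\nu)p_t$ forward from $0$ and the component $\Pi_\nu p_t$ backward from $T$. This gives \eqref{bvp} with an extra term equal to $Cc_0$ times the left side, which is absorbed when $c_0$ is small. Uniqueness follows, and existence follows by counting dimensions.
\end{IEEEproof}

We next build norms from the noise. Let $K\ge1$ bound the norms of the $C_i$, and of $B$ for complex $|\eps|\le1$. Put $\beta=1/(2(n+2)K^2)$. For $\delta\le a\le1$, let $w_a$ be the word $w$ with each $\delta C_i$ replaced by $aC_i$, and let $|w|$ be its length. Given $p\in\cE_N$, equip the span $\mathcal H_p$ of the vectors $wp$ with the Euclidean norm
\[
\|q\|_{p,a}^2=\min\Big\{\sum_w\beta^{-|w|}c_w^2\ :\ q=\sum_wc_w\,w_ap\Big\}.
\]
Then $\|p\|_{p,a}\le1$, and the operators $B$ and $aC_i$ have norm at most $\beta^{-1/2}$. For a linear functional $\ell$,
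\begin{equation}\label{dual}
\sup_{\|q\|_{p,a}\le1}|\ell q|^2=\sum_w\beta^{|w|}\,|\ell\,w_ap|^2 .
\end{equation}

\begin{lemma}\label{lem:small}
For a linear map $\ell:\cE_N\to\cE_N$, put $\|\ell\|_p=\sup\{|\ell q|:\|q\|_{p,\delta}\le1\}$. If $\theta_\eps\to0$, then, uniformly in $p$ and $\ell$ with $\|\ell\|_p>0$,
\[
\int_1^2\Prob\big(|\ell M(s)p|\le\theta_\eps\|\ell\|_p\big)\,ds\longrightarrow0 .
\]
\end{lemma}

\begin{IEEEproof}
Take any sequence of triples $(\eps,p,\ell)$ with $\eps\to0$ and $\|\ell\|_p=1$. Use an orthonormal basis of $\mathcal H_p$ for $\|\cdot\|_{p,\delta}$. Along a subsequence the dimension is constant, and $B,\delta C_i,p,\ell$ converge to $\bar B,\bar C_i,\bar p,\bar\ell$, with $\bar\ell\ne0$.

\emph{The vectors $\bar w\bar p$ span the limit space.} Put $\mathcal R(Z)=\beta\sum_XXZX^T$, where $X$ runs over the letters. By \eqref{dual}, $I=pp^T+\mathcal R(I)$. The spectral radius of $\mathcal R$ does not depend on the basis, and it is at most $1/2$ by the choice of $\beta$. Both facts pass to the limit. Hence $I=\sum_k\bar{\mathcal R}^k(\bar p\bar p^T)$, which proves the claim.

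\emph{The limit process.} The process $M(s)p$ converges in law to the solution of
\[
dq=\bar Bq\,ds+\bar C_0q\circ dW^0+n^{-1/2}\sum_{i\ge1}\bar C_iq\circ dW^i,\qquad q_0=\bar p .
\]
For the diffusion this is continuity in the coefficients. For the algorithm, expand \eqref{step}. On bounded sets the jumps are $O(\delta)$, and the conditional mean and covariance of an increment, divided by $\eps$, converge uniformly to the It\^o coefficients of this equation. These conditions imply convergence in law \cite[Ch.~7, Sec.~4]{EK}. By the portmanteau theorem and Fatou's lemma, it remains to show that
\[
Z=\{(s,\omega):1\le s\le2,\ \bar\ell q_s=0\}
\]
is a null set for $ds\otimes\Prob$.

\emph{The set $Z$ is null.} Let $\mathcal N$ be the space of functionals $\ell'$ such that $\ell'q_s=0$ almost everywhere on $Z$, and take $\ell'\in\mathcal N$. Translation in $s$ is continuous in $L^1$. So the measure of $Z\cap\{\ell'q_{s+u}\neq0\}$ tends to $0$ as $u\downarrow0$.

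On $Z$, given the past up to time $s$, the variable $u^{-1/2}\ell'q_{s+u}$ converges in law to a centered Gaussian. Its variance is positive unless all the $\ell'\bar C_iq_s$ vanish. Therefore $\ell'\bar C_i\in\mathcal N$, and in turn $\ell'\bar C_i\bar C_j\in\mathcal N$. The It\^o--Taylor expansion on $Z$ now reduces to
\[
\ell'q_{s+u}=u\,\ell'\bar Bq_s+O(u^{3/2})\quad\text{in probability.}
\]
Hence $\ell'\bar B\in\mathcal N$ as well.

So, almost everywhere on $Z$, the vector $q_s$ lies in $\bigcap_w\ker(\bar\ell\bar w)$. This subspace is invariant under all the letters. It does not contain $\bar p$, because the $\bar w\bar p$ span. The fundamental matrix of the limit equation is invertible and preserves the subspace, so $q_s$ never lies in it. Thus $Z$ is null.
\end{IEEEproof}

\section{Proofs of Theorem \ref{thm:exit} and Theorem \ref{thm:unif}(a), (b)}\label{app:exit}

\subsection{The lower bound}

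Fix $0<\theta<1/\hk$. We show that w.h.p.\ $Y$, started at $O$, stays within $o(1)$ of $O$ until time $T=\lceil\theta L\rceil$.

Put $c_1=1-\theta\hk\in(0,1]$ and $\eta=c_1/4$. Choose $N$ with $\eta(N-3)\ge(\mu_0+1)\theta$. By the definition of $\hk$ and the choice of $N$,
\begin{equation}\label{margin}
\widetilde m_\nu-\nu\theta\ge c_1\qquad\text{for }0<\nu\le\mu_0 .
\end{equation}
List the real parts in $[0,\mu_0]$ of the eigenvalues of $B_0$ on $\cE_N$ as $0=\nu_0<\dots<\nu_J=\mu_0$. Choose $\gamma>0$ so small that $\gamma(N+1+\theta)\le c_1/4$ and each interval $(\nu_j,\nu_j+\gamma]$ consists of gaps. Write $\Pi^j=\Pi_{\nu_j+\gamma}$. Let $\|\cdot\|=\|\cdot\|_{p_*,a}$ with $a=\delta^{1-\gamma}$, so that $\|\delta C_i\|\le C\delta^\gamma$.

By Lemma \ref{lem:approx} and a union bound, the following hold w.h.p.\ for all integers $t<T$:
\begin{itemize}
\item $|M_t-e^B|\le\delta^{3/4}$ and $\|M_t-e^B\|\le\delta^{\gamma/2}$;
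\item if $|Y(t)|\le\rho$, the two bounds of Lemma \ref{lem:approx}(a) hold from time $t$, with $s=1$.
\end{itemize}
Work on this event. Suppose that there is a first integer $T'\le T$ with $|Y(T')|>\rho$. For $0\le j\le J$, let $z^j$ solve
\[
z^j_{t+1}=M_tz^j_t,\qquad (I-\Pi^j)z^j_0=p_*,\qquad \Pi^jz^j_{T'}=0 .
\]
We compare $p_*,z^0,\dots,z^J$ and $P(Y)$ in turn, at time $T'$.

\emph{From $p_*$ to $z^0$.} The sequence $z^0_t-p_*$ has zero boundary data and forcing $(M_t-e^B)p_*$. By \eqref{bvp},
\[
|z^0_{T'}-p_*|\le Ce^{\gamma T}\delta^{3/4}\le C\rho^2 .
\]

\emph{From $z^{j-1}$ to $z^j$.} Lemma \ref{lem:bvp} applies in $\mathcal H_{p_*}$ with the norm $\|\cdot\|$. By uniqueness, $z^{j-1}$ lies in this subspace and $\|z_0^{j-1}\|\le C$.

Put $m=\widetilde m_{\nu_j}$, and note that $\Pi^{j-1}=\Pi_{\nu_j}$. If $w$ has $k$ noise letters, then $\delta^{-k}\Pi^{j-1}wp_*$ is holomorphic in $\delta$ on a fixed disc. It is bounded there by $CK^{|w|}$, and it vanishes to order at least $(m-k)_+$. The Schwarz lemma gives
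\[
|\Pi^{j-1}w_ap_*|\le CK^{|w|}\delta^{(1-\gamma)k+(m-k)_+}\le CK^{|w|}\delta^{(1-\gamma)m}.
\]
By \eqref{dual}, it follows that $|\Pi^{j-1}z_0^{j-1}|\le C\delta^{(1-\gamma)m}$.

The difference $z^j-z^{j-1}$ solves the homogeneous recursion. Its $\Pi^j$--component vanishes at $T'$. Its $(I-\Pi^j)$--component at $0$ equals $-(I-\Pi^j)\Pi^{j-1}z_0^{j-1}$. By \eqref{bvp} and \eqref{margin},
\[
|z^j_{T'}-z^{j-1}_{T'}|\le C\delta^{(1-\gamma)m-(\nu_j+\gamma)\theta}\le C\delta^{c_1/2}=C\rho^2 .
\]

\emph{From $z^J$ to $P(Y)$.} The difference $P(Y(t))-z^J_t$ has forcing at most $\rho^{N-1}$, and its $(I-\Pi^J)$--component vanishes at $0$. Its $\Pi^J$--component at $T'$ is $\Pi^JP(Y(T'))$. This is $O(\rho^2)$, because $\Pi^J$ annihilates $\cE_1$ and $|Y(T')|\le C\rho$. By \eqref{bvp},
\[
|P(Y(T'))-z^J_{T'}|\le C\rho^2+Ce^{(\mu_0+\gamma)T}\rho^{N-1}\le C\rho^2 .
\]

Adding these estimates gives $|Y(T')|\le C\rho^2$, a contradiction for small $\eps$. Hence w.h.p.\ $|Y|\le C\rho$ on $[0,T]$, and $\tau_r>\frac\theta2\ln\eps^{-1}$.

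\subsection{Leaving a shrinking ball}

\begin{proposition}\label{prop:upper}
Let $\nu>0$ be a gap, and let $\eta(N-1)\ge m+1$. Consider initial states $|y|\le\rho$ for which some $q$ in the range of $\Pi_\nu$ satisfies
\[
\|q\|_{P(y),\delta}\le C\qquad\text{and}\qquad|q|\ge\delta^m/C .
\]
From these states, $Y$ w.h.p.\ leaves the ball of radius $\rho$ by time $(m+\eta)L/\nu+3$.
\end{proposition}

\begin{IEEEproof}
Let $\mathcal A$ be the event that it does not. Put $T=\lceil(m+\eta)L/\nu\rceil$ and fix $s\in[1,2]$. W.h.p.\ the matrices $M_s,\dots,M_{s+T-1}$ satisfy the hypothesis of Lemma \ref{lem:bvp} in the norm $|\cdot|$. When they do, define $\ell p=p-z_0$, where
\[
z_{t+1}=M_{s+t}z_t,\qquad(I-\Pi_\nu)(z_0-p)=0,\qquad\Pi_\nu z_T=0 .
\]
Otherwise put $\ell=\Pi_\nu$.

The random map $\ell$ is uniformly bounded, and it is the identity on the range of $\Pi_\nu$. Testing it on $q$ gives $\|\ell\|_{P(y)}\ge c\delta^m$. Moreover $\ell$ is independent of $M(s)$, and its law does not depend on $s$.

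Take $p=P(Y(s))$ and apply \eqref{bvp} to $P(Y(s+t))-z_t$. On $\mathcal A$, outside an event of probability $o(1)$, Lemma \ref{lem:approx}(a) gives
\[
|\ell P(Y(s))|\le C(e^{-\nu T}+\rho^{N-1})\le C\delta^{m+\eta}.
\]
The same lemma allows us to replace $P(Y(s))$ by $M(s)P(y)$. Hence, uniformly in $s$,
\[
\Prob_y(\mathcal A)\le o(1)+\Prob\big(|\ell M(s)P(y)|\le C\delta^\eta\,\|\ell\|_{P(y)}\big).
\]
Integrate over $s\in[1,2]$, and exchange this integral with the integral over the law of $\ell$. Lemma \ref{lem:small} shows that the result tends to zero.
\end{IEEEproof}

\subsection{The upper bound in Theorem \ref{thm:exit}}

Take $\nu'>0$ with $m=m_{\nu'}<\infty$, and a word $w$ that attains this order. Choose a small $\eta$, then a large $N$, and then a gap $\nu<\nu'$ close to $\nu'$. Proposition \ref{prop:upper} applies to $y=O$ with $q=\Pi_{\nu'}wp_*$. So w.h.p.\ $Y$ leaves the ball of radius $\rho$ by time $(m+\eta)L/\nu+3$.

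Write $y=y^u+y^s$, where $y^u$ lies in the unstable subspace of $A$ and $y^s$ in the complementary spectral subspace. In suitable norms, $e^A$ multiplies $|y^u|$ by at least $1+2c$ and does not increase $|y^s|$. By \eqref{track}, w.h.p.
\begin{equation}\label{unit}
Y(t+1)=e^AY(t)+O\big(|Y(t)|^2+\delta^{3/4}\big)\qquad\text{for }t<\tau_r,\ t=O(L).
\end{equation}
Consider the last integer time before the first exit from the $\rho$--ball. At this time $|Y|\ge\rho/C$, while $|Y^s|\le CL(\rho^2+\delta^{3/4})=o(\rho)$. Hence $|Y^u|\ge\max(|Y^s|,\rho/C')$.

For small $r$, \eqref{unit} preserves this inequality until $\tau_r$, and multiplies $|Y^u|$ by at least $1+c$ at each step. Therefore w.h.p.
\[
\tau_r\le(m+\eta)L/\nu+C\eta L ,
\]
with $C$ independent of $\eta$. We may take $\eta$ arbitrarily small, $\nu$ arbitrarily close to $\nu'$, and $\nu'/m_{\nu'}$ arbitrarily close to $\hk$. Together with the lower bound, this proves Theorem \ref{thm:exit}.

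\subsection{Uniformity at a saddle}

Now $A$ is hyperbolic. Suppose that $\tau_r>T$, where $T=O(L)$. Sum \eqref{unit} forward for $Y^s$ and backward for $Y^u$. For small $r$ the quadratic terms are absorbed, and w.h.p.
\[
|Y(t)|\le C\big(e^{-ct}+e^{-c(T-t)}+\delta^{3/4}\big),\qquad t\le T .
\]
So $|Y|\le\rho$ on $[C\eta L,\,T-C\eta L]$, with $C$ independent of $\eta$. By the Markov property, it suffices to verify the hypothesis of Proposition \ref{prop:upper} for all $|y|\le\rho$.

For (a), let $\kappa=\chi_m/m$ and take the word in \eqref{word}. Since $P(y)=p_*+o(1)$, the vector $q=\Pi_{\chi_m}wP(y)$ satisfies $|q|\ge c\delta^m$. Take $\eta$ small and a gap $\nu$ just below $\chi_m$. This proves (a).

For (b), choose $\nu'>0$ and a word $w$ such that $\Pi_{\nu'}wp_*$ has finite order $m$. Take $\eta=\frac14$ and $N$ large. Let $\nu\in(0,\nu')$ be smaller than all positive real parts of eigenvalues of $B_0$ on $\cE_N$. Put $\Pi^\circ=\Pi_0-\Pi_\nu$. We claim that
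\begin{equation}\label{center}
|\Pi^\circ P(y)-p_*|\le C\rho\,|\Pi_\nu P(y)|+C\rho^{N+1}.
\end{equation}
To see this, test $\Pi^\circ P(y)-p_*$ against those monomials in the graded coordinates that lie in $\cJ^0$. The constant gives zero. Each other such monomial has at least two factors, and one of them is a $\psi_j$ with $\nu_j>0$. This factor satisfies $|\psi_j(y)|\le C|\Pi_\nu P(y)|$, and the others are $O(\rho)$. Truncating the product costs $O(\rho^{N+1})$. This proves \eqref{center}.

If $|\Pi_\nu P(y)|\ge\delta^m$, take $q=\Pi_\nu P(y)$. Otherwise $\Pi^\circ P(y)=p_*+o(\delta^m)$, and we take $q=\Pi_{\nu'}w\Pi^\circ P(y)$. In both cases $|q|\ge c\delta^m$, and $\|q\|_{P(y),\delta}\le C$ by Lemma \ref{lem:bvp}. This proves (b).

\section{Proof of Theorem \ref{thm:unif}(c)}\label{app:trap}

\begin{IEEEproof}
We begin with the algorithm. On a small fixed complex ball, $\Phi(y)=y+\eps(Ay+R_\eps(y))$, where $R_\eps(0)=0$ and $R_\eps$ has a small Lipschitz constant. For $0<\eps<\eps_0$, the stable manifold theorem gives an analytic local stable manifold $\cW=\{y^u=h_\eps(y^s)\}$ in a fixed neighborhood $\mathcal V$ of $O$. It satisfies $\Phi(\cW)\subset\cW$ and $|h_\eps(y^s)|\le|y^s|$.

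Each Taylor coefficient of $h_\eps$ at $0$ is analytic in $\eps\in(0,\eps_0)$. Indeed, the linear term comes from a spectral projection. Each later term solves a linear equation whose divisors are differences between a multiplier of modulus greater than one and a product of multipliers of modulus less than one.

Put $U=y^u-h_\eps(y^s)$. Let $\mathcal F$ consist of the functions obtained from the components of $U$ by finitely many operations $\phi\mapsto\phi\circ\Phi$ and $\phi\mapsto G_i\phi$. Each of them is analytic near $\cW$.

\emph{Step 1: every member of $\mathcal F$ vanishes at $O$.} Fix $N$, and let $\eps$ be small depending on $N$. Let $\mathcal I\subset\cJ_N$ be the annihilator of all $wp_*$ with at most $N$ noise letters. Using $I+\eps B$ in place of $B$ does not change the span of these vectors. So $\mathcal I$ is an ideal, by the Leibniz rule.

Since $\hk=0$, the analytic functions $\Pi_\nu wp_*$ of $\delta$ vanish identically for $\nu>0$. Hence $\mathcal I$ contains the graded coordinates $\psi_j$ with $\nu_j>0$.

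Restriction of jets to $\cW$ commutes with composition by $\Phi$. This composition has eigenvalues of modulus at most one on jets along $\cW$, and of modulus greater than one on $\cJ^\nu$ for $\nu>0$. So these $\psi_j$ restrict to zero. Their differentials are independent, and their number is the codimension of $\cW$. They therefore generate the ideal of $\cW$ in $\cJ_N$, and the components of $U$ lie in $\mathcal I$.

Thus $\phi(O)=0$ for small $\eps$, whenever $\phi\in\mathcal F$ involves at most $N$ fields $G_i$. The number $\phi(O)$ depends on finitely many Taylor coefficients, so it is analytic in $\eps\in(0,\eps_0)$. It vanishes on this whole interval, and $N$ was arbitrary.

\emph{Step 2: an invariant set.} Let $Z$ be the common zero set of $\mathcal F$ in $\cW$. Then $O\in Z$ and $\Phi(Z)\subset Z$. Consider an integral curve of some $G_i$ in $\mathcal V$ that starts in $Z$. Along it $U$ is analytic and vanishes to infinite order at the starting point. So the curve lies in $\cW$. The same argument now applies to every member of $\mathcal F$, and the curve lies in $Z$. Hence the algorithm started at $O$ stays in $Z\subset\cW$ up to time $\tau_r$.

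For the diffusion, use the stable manifold of $b$, and replace $\phi\circ\Phi$ by $b\phi$. The same two steps show that $Z$ is invariant in $\mathcal V$ under each field $b+\sum u_iG_i$ with constant $u_i$. By the support theorem \cite{SV}, the paths of \eqref{sde} lie in the closure of the trajectories with piecewise constant controls. So they stay in $Z$ up to time $\tau_r$.

\emph{Step 3: the holding time.} Choose a Euclidean norm with $\langle y^s,Ay^s\rangle\le-c|y^s|^2$, and put $Q=|y^s|^2$. For small $r$ we have $bQ\le-cQ$ on $\cW\cap\{|y|\le r\}$. Also $Q\ge Q_0>0$ at time $\tau_r$, with $Q_0$ independent of $\eps$.

Per unit time, $Q(Y)$ has drift $bQ+O(\eps)$ and variance $O(\eps)$, and its jumps are $O(\eps)$. So, for small $c'>0$, the process $e^{c'Q/\eps}$ has non--positive drift where $Q\ge Q_0/2$. Elsewhere its drift is at most $C\eps^{-1}e^{c'Q_0/(2\eps)}$. Optional stopping gives
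\[
\Prob_O(\tau_r\le t)\le(1+Ct/\eps)\,e^{-c'Q_0/(2\eps)},
\]
which proves the claim.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:flat}}\label{app:flat}

\begin{IEEEproof}[Proof of (a)]
The subspace $V\times V$ is invariant under $\Phi$, $b$ and all the $G_i$. So every $wp_*$ involves only derivatives along $V\times V$. On such functionals, $B_0$ has no eigenvalue with positive real part. Hence $\hk=0$, and $\kappa=0$ by Lemma \ref{lem:rates}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (b)]
Let $\mathfrak g$ be the Lie algebra generated by $b,G_0,\dots,G_n$. Its values at $O$ form the space $\cL=\bigcup_m\cL_m$. Put $E=(0,v)$, $D=(v,0)$ and $F=(0,\nabla f)$, so that $b=D-\alpha E-F$. We have
\[
[E,b]=D+F,\qquad [E,[E,b]]=D-F .
\]
Since $\sigma>0$, the algebra $\mathfrak g$ contains $E$, $D$ and $F$. It therefore contains all the fields $(0,\nabla f_i)$.

The fields $E,D,F$ vanish at $O$, so $\cL$ is invariant under their linearizations. From $E$ we get a splitting $\cL=V\times V'$. From $D$ we get $V'\subset V$, and from $F$ we get $\Lambda V\subset V'$. As $\Lambda$ is invertible, $V'=V=\Lambda V$.

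Nagano's theorem \cite{Nagano} states that, for a Lie algebra of analytic vector fields, each point lies on an analytic immersed submanifold whose tangent spaces are the spaces of values of the algebra. Near $O$ we thus obtain an integral manifold of the form
\[
x=\xi+\phi(\xi,\dot\xi),\qquad v=\dot\xi+\phi'(\xi,\dot\xi),\qquad \xi,\dot\xi\in V .
\]
Here $\phi$ and $\phi'$ take values in $V^\perp$ and vanish to second order at $0$.

Tangency of $E$ gives $\dot\xi\cdot\partial_{\dot\xi}\phi=0$, so $\phi$ depends on $\xi$ only. Tangency of $D$ gives first $\phi'=\nabla\phi(\xi)\dot\xi$, and then $\nabla^2\phi(\xi)[\dot\xi,\dot\xi]=0$. Hence $\phi=\phi'=0$. Tangency of $(0,\nabla f_i)$ now says that $\nabla f_i(\xi)\in V$ for small $\xi\in V$. By analyticity this holds on all of $V$.

Since $V$ is not a flat trap, $\Lambda$ has a negative eigenvalue on $V$. So $A$ has a positive eigenvalue on $\cL$, and $\kappa>0$.
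\end{IEEEproof}

\begin{IEEEproof}[Proof of (c)]
Write $x=(\xi,z)\in E_+\times E_-$ and $v=(\dot\xi,\dot z)$, using an eigenbasis of $\Lambda$. Suppose first that $m<\infty$. Give $\xi,\dot\xi$ weight $1$, and give $z,\dot z$ weight $m$. The weighted order of a function is the least weight of a monomial in its Taylor series. By the definition of $m$, neither $b$ nor composition with $\Phi$ lowers the weighted order, and each $G_i$ lowers it by at most one.

If $w$ has $j$ noise letters, then $wp_*$ therefore annihilates all functions of weighted order greater than $j$. The functionals with this property form a $B$--invariant space. Each eigenvalue of $B_0$ on it is a sum of eigenvalues of $A$, of which at most $j/m$ are positive. Hence $\hk\le\mu_0/m$. If $m=\infty$, this argument works with every finite weight, and $\hk=0$.

For the lower bound let $m<\infty$. For a coordinate $z_1$ of $z$, let $R(\xi)$ be the part of degree $m$ of $-\partial_{z_1}f(\xi,0)$. Let $R_i(\xi)$ be the part of degree $m-1$ of $\partial_{z_1}(f-f_i)(\xi,0)$. Choose $z_1$ so that these polynomials are not all zero. Let $\lambda<0$ be its eigenvalue, and put $\mu=\mu^+(\lambda)$.

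The linear field $b_+=\dot\xi\cdot\partial_\xi-(\alpha\dot\xi+\Lambda\xi)\cdot\partial_{\dot\xi}$ is stable. So there is a homogeneous polynomial $g(\xi,\dot\xi)$ of degree $m$ with
\begin{equation}\label{homol}
b_+g-\mu g=R .
\end{equation}
Put $\psi=\dot z_1+(\alpha+\mu)z_1-g$. Since $\mu(\alpha+\mu)=-\lambda$, the function $b\psi-\mu\psi$ has weighted order greater than $m$. For $i\ge1$, the part of weight $m-1$ of $G_i\psi$ is
\[
\Gamma_i=R_i(\xi)+\nabla f_i(x^O)\cdot\partial_{\dot\xi}g .
\]

Suppose that all the $\Gamma_i$ vanish. The vectors $\nabla f_i(x^O)$ span $E_+$, so $\partial_{\dot\xi}g$ depends on $\xi$ only. Thus $g=k(\xi)\cdot\dot\xi+g_0(\xi)$. The terms of \eqref{homol} that are quadratic and linear in $\dot\xi$ give
\[
\dot\xi\cdot\nabla k(\xi)\,\dot\xi=0,\qquad\nabla g_0=(\alpha+\mu)k .
\]
So the matrix $\nabla k$ is both antisymmetric and symmetric, and it vanishes. As $k$ is homogeneous of degree $m-1\ge1$, we get $k=0$ and then $g_0=0$. This forces $R=0$ and all $R_i=0$, a contradiction.

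Hence some $\Gamma_i$ is a nonzero homogeneous polynomial of degree $m-1$. The fields $G_j$ and $[G_j,b]$ lower the weighted order by at most one, and their values at $O$ span $E_+\times E_+$. Applying suitable $m-1$ of them to $G_i\psi$ gives a nonzero value at $O$. So $\psi$ is a nonzero functional on $\cD_m$, and $\langle B_0p,\psi\rangle=\mu\langle p,\psi\rangle$ for $p\in\cD_m$. Thus $\mu$ is an eigenvalue of $B_0$ on $\cD_m$, and \eqref{spec} gives $\kappa\ge\mu/m\ge\mu_{\min}/m$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:chain}}\label{app:chain}

\begin{IEEEproof}
We decompose the path into visits to saddles and transits, as in \cite{YHL,HLZ}. Choose $h'>h$ such that $f$ has no critical value in $(h,h']$, and let $\mathcal K=\{H\le h'\}$. Work on the event \eqref{track}, for a time interval of length $O(L)$. On this event the total increase of $H$ over successive unit intervals is $O(L\delta^{3/4})=o(1)$. In particular $Y$ stays in $\mathcal K$.

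The function $\Delta(y)=H(y)-H(S^1y)$ is continuous, and positive away from the zeros of $b$. Choose $r_0$ so small that Theorem \ref{thm:unif} applies at each $O\in\mathcal S_h$ with radius $r_0$, and that no other zero lies within distance $2r_0$ of $O$. Let $\Theta(O)$ be a constant for which \eqref{unif} holds. Let $\Delta_0>0$ be the minimum of $\Delta$ over the shells $r_0\le|y-O|\le2r_0$. Choose $r'<\min(r,r_0)$ such that $H$ oscillates by less than $\Delta_0/2$ on the $r'$--ball around each saddle.

Apply the strong Markov property at the first entrance into the $r'$--ball around $O$. W.h.p.\ the process then reaches the shell within time $\Theta(O)\ln\eps^{-1}$. One time unit later it has lost energy at least $\Delta_0-o(1)$, so it cannot return to that $r'$--ball.

Outside the $r'$--balls around all zeros of $b$, the function $\Delta$ has a positive lower bound on $\mathcal K$. So the number of integer times at which $Y$ is outside all these balls is bounded by a constant. It follows that w.h.p.\ $Y$ enters the $r'$--ball around a local minimum by time
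\[
\sum_{O\in\mathcal S_h}\Theta(O)\ln\eps^{-1}+C .
\]
When $\kappa(O)>0$, the constant $\Theta(O)$ may be any number larger than $1/(2\kappa(O))$.
\end{IEEEproof}

\end{document}
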